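# Which HMMs Can Be Redrawn to Satisfy the Critical Edge Condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most probable labeling in a hidden Markov model (HMM) is NP-hard to find, but quadratic time suffices if the model satisfies the critical edge condition of Brejová, Brown and Vinař. A model that violates the condition may be equivalent to one that satisfies it. We prove that this happens exactly when the copy numbers of any two long tandem repeats, of a type we call stable, are independent across a label change. For rational probabilities, this can be decided in polynomial space. Doubly exponentially many states always suffice for the new model. They are sometimes necessary if the alphabet grows with the model and the precision of the probabilities is unrestricted. Finally, a test taking $O(m^4)$ time on $m$ states recognizes the topologies that can be redrawn for all alphabets and all probabilities.

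## 1 Introduction

We determine which hidden Markov models can be rewritten, without changing the probability of any annotated sequence, so that they satisfy the critical edge condition. We also bound the size of the rewritten model, and give algorithms that recognize such models and such topologies.

In sequence annotation, each state of an HMM has a label, and the probability of a labeling is a sum over many state paths. Maximizing this sum is NP-hard [9], even for a fixed HMM [4, 5]; related objectives are hard as well [10]. Brejová, Brown and Vinař [4] gave an algorithm that is quadratic in the sequence length. It is exact under their *critical edge condition*: paths with the same labeling must change labels along the same edges.

The condition depends on how the model is drawn, whereas the most probable labeling depends only on the distribution the model defines. Indeed, [4] shows a model that satisfies the condition only after silent states are added, and another for which this device fails. This suggests a question that, to our knowledge, has not been studied: *which distributions have some drawing that satisfies the condition?* We call such a drawing a *repair*. It may have any number of states and any topology. Every fixed HMM with a repair can be decoded exactly in quadratic time.

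The closest earlier work concerns weighted automata. If the label changes at every step, the condition essentially says that each annotated sequence has at most one path. Our question then becomes that of finding an equivalent unambiguous automaton. Bell and Smertnig characterized the automata for which this is possible [1] and proved the property decidable [2]. The complexity was reduced to doubly exponential time [3], to polynomial space for polynomially ambiguous automata [7], and recently to polynomial space in general [15].

A repair, however, may remain arbitrarily ambiguous between label changes, so these characterizations do not apply to it. For example, a one-label HMM with probabilities proportional to $2^{-n}+3^{-n}$ satisfies the condition but has no unambiguous equivalent. We need a criterion that separates ambiguity inside a segment from ambiguity that crosses a boundary.

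Section 2 gives such a criterion, in terms of two repeats on opposite sides of a label change. We borrow the general plan of Jecker, Mazowiecki and Purser [7]: pump factors with idempotent support, delete such factors from long words, and finish with a zero test. Our deletion lemma concerns ratios of probabilities and needs no bound on ambiguity. Section 3 shows that the doubly exponential size of our repair cannot be avoided in general. Section 4 gives the two tests.

## 2 Characterizing Repairable HMMs

**Models.** An HMM has a silent start state with no incoming edges and a silent final state with no outgoing edges. Every other state has a label from $\Lambda$, and is either silent or emits a symbol of $\Sigma$. Every state lies on a path from start to finish. No such path is entirely silent, and there are no silent cycles. We write $a_{pq}$ for transition probabilities and $e_q(x)$ for emission probabilities. Paths always have positive probability.

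A *letter* is an element of $\Gamma=\Sigma\times\Lambda$, and a *word* is a sequence of letters. We assume $|\Gamma|\ge2$. A path *spells* the word formed by its emitted symbols and the labels of the states emitting them. Let $P(v)$ be the total probability of the paths spelling $v$. Two HMMs are *equivalent* if they have the same function $P$.

**Definition 1 (Repair).** *An edge is* critical *if it joins two states with different labels. An HMM satisfies the* critical edge condition *if any two paths spelling the same word use the same critical edges at the same positions. A* repair *of an HMM is an equivalent HMM that satisfies this condition.*

This is the condition of [4], required for every input sequence.

Labeled silent states can be eliminated from the given HMM in polynomial time without changing $P$, so we assume it has none. Let $m$ be its number of states other than the final state. Define $m\times m$ matrices by $\mu(x,\lambda)_{pq}=a_{pq}e_q(x)$ if $q$ has label $\lambda$, and $0$ otherwise. Extend $\mu$ to words by multiplication. Then $P(v)=\alpha\mu(v)\beta$, where $\alpha$ indicates the start state and $\beta$ lists the probabilities of moving to the final state.

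The *support* of a vector or matrix is its pattern of nonzero entries, and the support of a word $v$ is that of $\mu(v)$. Supports multiply as Boolean matrices. A nonempty word $g$ is *stable* if $gg$ has the same support as $g$. Every nonempty word has a stable power.

For labels $\lambda\ne\lambda'$, the *boundary matrix* has a row for each word $u$ ending with label $\lambda$, a column for each word $w$ beginning with label $\lambda'$, and entries $P(uw)$.

**Theorem 1.** *The following are equivalent.*

*(a) The HMM has a repair.*

*(b) The rows and the columns of each boundary matrix can be partitioned into finitely many classes so that every resulting block has rank at most one.*

*(c) For all words $u,w$, all stable words $g,h$, and every word $y$ containing a label change, the matrix*
$$F(i,j)=P(u\,g^i\,y\,h^j\,w),\qquad i,j\ge m,$$
*has rank at most one.*

*If these hold, there is a repair with at most $|\Gamma|^{2^{O(m^4)}}$ states. Its probabilities are rational if the original ones are.*

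In probabilistic terms, (c) says that the copy numbers $i$ and $j$ are independent once the rest of the word is fixed. The proof occupies the remainder of this section.

### 2.1 Necessity

*Proof that (a) implies (b).* Let $c=(p,q)$ be a critical edge of a repair. Let $A_c(u)$ be the total probability of partial paths from the start to $p$ that spell $u$. Let $B_c(w)$ be $a_{pq}$ times the total probability of partial paths from $q$ to the finish that spell $w$.

The product $A_c(u)B_c(w)$ is the probability of the paths that spell $uw$ and use $c$ after exactly $|u|$ symbols. By the critical edge condition, these are all or none of the paths spelling $uw$. Hence
$$P(uw)=A_c(u)B_c(w)\quad\text{whenever the right side is positive.}\tag{1}$$
For each positive entry of a boundary matrix, some $c$ makes the right side positive.

Classify rows by the set $\{c:A_c(u)>0\}$ and columns by the set $\{c:B_c(w)>0\}$. If the two sets of a block share an edge, the block has rank one by (1). Otherwise the block is zero. □

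We will often use the following consequence of the Cayley–Hamilton theorem. For an $m\times m$ matrix $A$ and a linear functional $\varphi$,
$$\varphi(A^n)=0\text{ for all large }n\quad\Longrightarrow\quad\varphi(A^n)=0\text{ for all }n\ge m.\tag{2}$$

**Lemma 1.** *Let $A$ be a nonnegative matrix with idempotent support, and let $\xi,\eta$ be nonnegative vectors with $\xi A\eta>0$. Remove all states that lie on no walk from the support of $\xi$ to that of $\eta$ in the graph of $A$. Let $\rho$ be the spectral radius of the remaining matrix, still called $A$, and let $\Pi$ be the spectral projection onto its generalized eigenspace for $\rho$. Then:*

1. *$\rho>0$, and $\xi A^n\eta\ge\kappa\rho^n$ for some $\kappa>0$ and all large $n$.*
2. *$A^n-\Pi A^n=O(\theta^n)$ for some $\theta<\rho$.*
3. *If $Z\ge0$ has the support of $A$, then $\Pi Z\Pi$ is invertible on the image of $\Pi$.*
4. *If $\xi',\eta'\ge0$ have the supports of $\xi,\eta$, then $\xi A^n\eta/\xi'A^n\eta'$ converges.*

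The removal changes no value $\xi M_1\cdots M_k\eta$ in which all $M_i$ have the support of $A$.

*Proof.* The support is a transitive relation. Ordering its strongly connected components makes $A$ block triangular, with each diagonal block either positive or a single zero. Since $\xi A^n\eta>0$ for all $n\ge1$, we have $\rho>0$. By Perron's theorem, every eigenvalue other than $\rho$ has smaller modulus. This gives (2) of the lemma.

Take a state $p$ in a block with Perron root $\rho$. By transitivity, $(\xi A)_p$ and $(A\eta)_p$ are positive. Also $(A^{n-2})_{pp}$ is at least a constant times $\rho^n$. This proves the first claim.

The matrix $\Pi$ is a polynomial in $A$, so it has the same block form. On a block $B$ with Perron root $\rho$, it equals $r_Bl_B$, where $r_B$ and $l_B$ are positive right and left eigenvectors with $l_Br_B=1$. Its other diagonal blocks are zero. The corresponding blocks of $\Pi Z\Pi$ are $(l_BZ_Br_B)\,r_Bl_B$, and $l_BZ_Br_B>0$. So $\Pi Z\Pi$ has $\operatorname{rank}\Pi$ nonzero eigenvalues, counted with multiplicity. This proves the third claim.

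In the last claim, the numerator and the denominator both have the form $Q(n)\rho^n+O(\theta^n)$ with a nonzero polynomial $Q$. Their ratio is bounded because the supports agree, and so it converges. □

*Proof that (b) implies (c).* All words $ug^iyh^jw$ with $i,j\ge m$ have the same support, so $F$ is either zero or positive. Assume it is positive. Cutting $y$ at a label change places $F$ inside a boundary matrix.

If rows $i$ and $i'$ are in the same class, then $F(i,j)/F(i',j)$ takes finitely many values as $j$ varies. It converges by Lemma 1, so it is eventually constant. By (2), it is constant for $j\ge m$.

Thus $F$ has finitely many rows up to scaling. For any $j,j'$, the ratio $F(i,j)/F(i,j')$ therefore takes finitely many values as $i$ varies. The same argument shows that it is constant. □

### 2.2 Deleting Factors

Condition (c) speaks only about exact repeats, which a long word need not contain. The next lemma bridges this gap. Put $K=m^4+1$. For an idempotent support $E$, let $T_E$ be the set of nonempty words with support $E$. It is closed under concatenation.

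**Lemma 2 (Deletion).** *Let $T=T_E$. Let $\xi,\xi'$ be nonnegative row vectors with equal supports, and let $\eta,\eta'$ be nonnegative column vectors with equal supports. Suppose that $\xi\mu(t)\eta>0$ for $t\in T$, and put*
$$R(t)=\frac{\xi\mu(t)\eta}{\xi'\mu(t)\eta'}.$$
*Assume that $R(ug^nw)$ is independent of $n\ge m$, for all $g\in T$ and $u,w\in T\cup\{\varepsilon\}$. Then $R(tzt')=R(tt')$ whenever $z\in T$ and each of $t,t'$ is a concatenation of $K$ words of $T$.*

*Proof.* Write $t\equiv t'$ if $R(utw)=R(ut'w)$ for all $u,w\in T\cup\{\varepsilon\}$. This is a congruence on $T$, and $g^n\equiv g^m$ for $n\ge m$.

*Step 1: $g^mzg^m\equiv g^m$ for all $g,z\in T$.* We can absorb the context $u,w$ into the four vectors without affecting the hypothesis. So it suffices to prove $c_1=c_0$, where
$$c_k=R\big(g^m(zg^m)^k\big).$$
The hypothesis, applied to $zg^m$, shows that $c_k$ has a common value $c$ for all $k\ge m$.

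Let $A=\mu(g)$ and $Z=\mu(z)$, restricted to the states kept in Lemma 1. Let $\mathcal A$ be the span of $\{A^n:n\ge m\}$. Since $\rho\ne0$, we have $\Pi\in\mathcal A$. Define $\varphi_b(M)=\xi M\eta-b\,\xi'M\eta'$.

The functional $\varphi_{c_k}$ vanishes on $A^{n_0}ZA^{n_1}\cdots ZA^{n_k}$ whenever all $n_i\ge m$. By linearity in each factor, it also vanishes when these powers are replaced by arbitrary elements of $\mathcal A$. In particular, for any $n\ge m$ it vanishes on
$$M_k=A^n\,\Pi\,(\Pi Z\Pi)^k\,A^n .$$

Thus $\varphi_c(M_k)=0$ for $k\ge m$. By Lemma 1, $\Pi Z\Pi$ is invertible on the image of $\Pi$. So the sequence $M_0,M_1,\dots$ satisfies a linear recurrence that can be run backwards, and $\varphi_c(M_k)=0$ for every $k\ge0$. Subtracting the two equations gives
$$(c-c_k)\,\xi'M_k\eta'=0 .$$

Let $k\in\{0,1\}$ and let $n$ grow. By Lemma 1, $M_k=A^nZ^kA^n+o(\rho^{2n})$. Since $Z\ge\delta A$ for some $\delta>0$, the number $\xi'A^nZ^kA^n\eta'$ is at least a positive constant times $\rho^{2n}$. Hence $\xi'M_k\eta'\ne0$ for large $n$, and $c_0=c=c_1$.

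*Step 2: words containing a repeat.* For $g,h,z\in T$, two applications of Step 1 give
$$g^mzh^m\equiv g^mz\,h^mg^mh^m\equiv g^mh^m .$$
Let $I$ be the set of words $ug^mw$ with $g\in T$ and $u,w\in T\cup\{\varepsilon\}$. If $t=ug^mw$ and $t'=u'h^mw'$, then both $tzt'$ and $tt'$ are congruent to $ug^mh^mw'$. So $R(tzt')=R(tt')$ for $t,t'\in I$.

*Step 3: all long products.* Put $\nu(t)=\mu(t)\otimes\mu(t)$ and fix $z$. After denominators are cleared, the equation $R(tzt')=R(tt')$ is bilinear in $\nu(t)$ and $\nu(t')$. It therefore holds whenever both matrices lie in the span $\mathfrak I$ of $\nu(I)$.

The space $\mathfrak I$ is an ideal in the algebra $\mathfrak A$ spanned by $\nu(T)$. The quotient $\mathfrak A/\mathfrak I$ has dimension at most $m^4$. It is spanned by a semigroup of nilpotent elements, because $g^m\in I$ for every $g\in T$.

Levitzki's theorem [11] states that a semigroup of nilpotent matrices can be simultaneously triangularized. Apply it to the action of this semigroup on $\mathfrak A/\mathfrak I$ with an identity adjoined. Every product of $K$ of its elements is then zero. Thus $\nu(t)\in\mathfrak I$ for every concatenation $t$ of $K$ words of $T$. □

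A *deletion* replaces a factor $\gamma\,tzt'\,\gamma'$ of a word by $\gamma\,tt'\,\gamma'$. Here $\gamma,\gamma'$ are letters, and $t,z,t'$ are as in Lemma 2 for some $E$. Write $u\approx u'$ if the two words are connected by deletions and their inverses. This relation is compatible with concatenation. It preserves the support, the first letter and the last letter.

**Lemma 3 (Exchange).** *Assume (c). If $u\approx u'$, $w\approx w'$, and the last label of $u$ differs from the first label of $w$, then*
$$P(uw)\,P(u'w')=P(uw')\,P(u'w).\tag{3}$$

*Proof.* The four words have the same support, so we may assume that their probabilities are positive.

We first prove (3) for a different family of pairs $w,w'$, namely $w=w_1h^jw_2$ and $w'=w_1h^{j'}w_2$, where $w_1\neq\varepsilon$, $h$ is stable, and $j,j'\ge m$. Consider one deletion in $u=u_1tzt'u_2$, where $u_2\ne\varepsilon$. Apply Lemma 2 with
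$$\xi=\xi'=\alpha\mu(u_1),\qquad \eta=\mu(u_2w)\beta,\qquad \eta'=\mu(u_2w')\beta .$$
Its hypothesis follows from (c), since $u_2w_1$ contains a label change. So the deletion preserves $P(uw)/P(uw')$. This proves (3) for such $w,w'$ and all $u\approx u'$.

Now fix $u\approx u'$ and consider one deletion in $w=w_1tzt'w_2$, where $w_1\ne\varepsilon$. Apply Lemma 2 with
$$\xi=\alpha\mu(uw_1),\qquad \xi'=\alpha\mu(u'w_1),\qquad \eta=\eta'=\mu(w_2)\beta .$$
Its hypothesis is the case just proved. So the deletion preserves $P(uw)/P(u'w)$, and (3) follows. □

### 2.3 Building the Repair

**Normalization.** We may construct a model with arbitrary nonnegative weights, provided that the total weight $W$ of its paths is finite and positive. To turn it into an HMM, remove the states on no path. Let $Z(q)$ be the total weight of partial paths from $q$ to the finish, including the emission of $q$. Rescale each emission table to sum to one, and replace $a_{pq}$ by $a_{pq}Z(q)/\sum_r a_{pr}Z(r)$. This divides the weight of every path by $W$. The values $Z(q)$ solve a nonsingular linear system, so rational weights give rational probabilities.

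*Proof that (c) implies (a).* Call a word *reduced* if it admits no deletion. Jecker [6] proved that every sequence of $(k\,2^{4m^2})^{(m^2+m+2)/2}$ Boolean $m\times m$ matrices contains $k$ consecutive nonempty factors whose products are the same idempotent. Taking $k=2K+1$ shows that reduced words have length $2^{O(m^4)}$.

Fix a rule $\mathrm{red}$ that applies deletions until the word is reduced. Define $\mathrm{left}(\varepsilon)=\mathrm{right}(\varepsilon)=\varepsilon$, and for a letter $\gamma$ let
$$\mathrm{left}(u\gamma)=\mathrm{red}(\mathrm{left}(u)\gamma),\qquad \mathrm{right}(\gamma w)=\mathrm{red}(\gamma\,\mathrm{right}(w)).$$
Then $\mathrm{left}(v)\approx v\approx\mathrm{right}(v)$. Factors of reduced words are reduced, so both functions fix every reduced word. They are finite-state summaries of a prefix and a suffix, as in Schützenberger's bimachines [12].

Split a word $v$ into maximal segments $s_1,\dots,s_k$ of constant label. For $0\le i\le k$, put $l_i=\mathrm{left}(s_1\cdots s_i)$ and $r_i=\mathrm{right}(s_{i+1}\cdots s_k)$. We claim that if $P(v)>0$, then
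$$P(v)=\frac{\prod_{i=1}^{k}P(l_{i-1}s_ir_i)}{\prod_{i=1}^{k-1}P(l_ir_i)}.\tag{4}$$
All words on the right have the support of $v$, so all the factors are positive. Put $u_i=s_1\cdots s_i$. For $1\le i<k$, Lemma 3 applied to $u_i\approx l_i$ and $s_{i+1}r_{i+1}\approx r_i$ gives
$$P(u_{i+1}r_{i+1})\,P(l_ir_i)=P(u_ir_i)\,P(l_is_{i+1}r_{i+1}).$$
These equations telescope to (4).

We now realize (4) by a model. A *junction* is a pair $(l,r)$ of reduced words with $P(lr)>0$ such that either one word is empty or the two meet at a label change. The states are as follows.

- For each junction with $l\ne\varepsilon$, a silent state $\mathrm{out}(l,r)$ with the last label of $l$.
- For each junction with $r\ne\varepsilon$, a silent state $\mathrm{in}(l,r)$ with the first label of $r$.
- For each of the $m$ original states $p$ and all reduced words $l\ne\varepsilon$ and $r$, a state $(p,l,r)$. It always emits the symbol of the last letter of $l$, and has the label of that letter.

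For reduced words $l,r$ and a letter $\gamma$, write $l^+=\mathrm{left}(l\gamma)$ and $r^+=\mathrm{right}(\gamma r)$. We include the following edges whenever both endpoints exist.

| Edge | Weight |
|---|---|
| start $\to\mathrm{in}(\varepsilon,r)$, and $\mathrm{out}(l,\varepsilon)\to$ finish | $1$ |
| $\mathrm{in}(l,r^+)\to(q,l^+,r)$ | $(\alpha\mu(l\gamma))_q$ |
| $(p,l,r^+)\to(q,l^+,r)$, if $l$ ends with the label of $\gamma$ | $\mu(\gamma)_{pq}$ |
| $(p,l,r)\to\mathrm{out}(l,r)$ | $(\mu(r)\beta)_p$ |
| $\mathrm{out}(l,r)\to\mathrm{in}(l,r)$ | $1/P(lr)$ |

The critical edges are exactly those in the last row. On a path spelling $v$, the component $l$ is determined by the letters already emitted, and $r$ by the letters still to come. Every such path therefore visits the junctions $(l_0,r_0),\dots,(l_k,r_k)$, so the critical edge condition holds.

The partial paths from $\mathrm{in}(l_{i-1},r_{i-1})$ to $\mathrm{out}(l_i,r_i)$ that spell $s_i$ have total weight
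$$\alpha\mu(l_{i-1})\mu(s_i)\mu(r_i)\beta=P(l_{i-1}s_ir_i).$$
By (4), the word $v$ has weight $P(v)$ when $P(v)>0$. When $P(v)=0$, the required junctions do not exist and the weight is zero. The total weight is one, so normalization gives a repair. The bound on the length of reduced words gives the stated number of states. □

## 3 The Size of a Repair

The construction above is doubly exponential. We show that no construction is singly exponential in the number of states.

**Theorem 2.** *For every $k\ge1$, there is a repairable HMM with two labels, $k+2$ symbols and $4k+6$ emitting states, such that every repair has at least $2^{2^k}$ critical edges, and hence at least $2^{2^{k-1}}$ states.*

*Proof.* We build a small gadget that reads a number of $2^k$ bits, and place one copy on each side of a label change.

**The gadget.** Let $\Sigma=\{0,1,\#_1,\dots,\#_k\}$. A set $J=\{j_1>j_2>\dots\}\subseteq\{1,\dots,k\}$ describes a scan of a sequence $x$: move just past the first $\#_{j_1}$, then just past the next $\#_{j_2}$, and so on. The scan *succeeds* if all these moves are possible and the next symbol is $1$. Put
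$$n(J)=\sum_{j\in J}2^{j-1},\qquad V(x)=\sum_{J\text{ succeeds}}2^{n(J)},\qquad M=2^{2^k}.$$
Then $V(x)\in\{0,\dots,M-1\}$ for every $x$.

Call a single bit a sequence of level $0$. A sequence of level $j$ consists of two sequences of level $j-1$ separated by $\#_j$. On a sequence of level $k$, scan $J$ stops at bit number $n(J)$, counting from zero. So these sequences attain all $M$ values.

The gadget has $2k+2$ states:

- $\mathrm{wait}_j$ emits any symbol except $\#_j$, and moves to itself or to $\mathrm{hit}_j$.
- $\mathrm{hit}_j$ emits $\#_j$ with weight $2^{2^{j-1}}$, and moves to $\mathrm{one}$, or to $\mathrm{wait}_i$ or $\mathrm{hit}_i$ with $i<j$.
- $\mathrm{one}$ emits $1$ and moves to $\mathrm{rest}$.
- $\mathrm{rest}$ emits any symbol and moves to itself.

All other weights are $1$. The gadget is entered at any state except $\mathrm{rest}$, and is left from $\mathrm{one}$ or $\mathrm{rest}$. It has one path of weight $2^{n(J)}$ for each successful scan $J$, so it gives $x$ the weight $V(x)$.

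**The model.** Follow a white copy of the gadget by a gray copy. In parallel, add a white state followed by a gray state, both with self-loops and emitting every symbol, all with weight $1$. Multiply all emission weights by $\delta=1/(2k+4)$ and normalize. For a nonempty white word $u$ and a nonempty gray word $w$, we obtain
$$P(uw)=C\,\delta^{|u|+|w|}\big(1+V(u)V(w)\big)$$
for a constant $C>0$. All other words have probability zero. Classifying the nonzero rows and columns by the value of $V$ gives condition (b), so the model has a repair.

**The lower bound.** Sequences of level $k$ give an $M\times M$ submatrix of the boundary matrix, proportional to $(1+ab)_{0\le a,b<M}$. Its $2\times2$ minors are proportional to $(a-a')(b-b')$, so none vanishes.

In any repair, each entry lies in a rectangle $\{A_c>0\}\times\{B_c>0\}$ for some critical edge $c$. By (1), the rectangle has rank one. It therefore meets the submatrix in a single row or a single column, and covers at most $M$ of the $M^2$ entries. At least $M$ critical edges are needed. □

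The probabilities in this example have exponentially many digits. If all the weights $2^{2^{j-1}}$ are replaced by $1$, they have polynomially many digits and $V$ takes $2^k+1$ values. The same proof then gives at least $2^k+1$ critical edges.

The argument also applies to weighted automata, since each state of an unambiguous automaton defines a rectangle of rank one. The model of Theorem 2 is finitely ambiguous. It has a deterministic equivalent, because a finite automaton can compute $V$. Yet every unambiguous equivalent has at least $2^{2^k}$ states.

## 4 Testing Repairability

### 4.1 Models with Given Probabilities

**Theorem 3.** *Whether an HMM with rational probabilities has a repair can be decided in polynomial space. It can also be decided in time polynomial in the input size and the number $S\le2^{m^2}$ of distinct supports of words.*

*Proof.* Consider the identity
$$P(u\,tzt'\,y\,sz's'\,w)\;P(u\,tt'\,y\,ss'\,w)=P(u\,tt'\,y\,sz's'\,w)\;P(u\,tzt'\,y\,ss'\,w).\tag{5}$$
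Here $u,w$ are nonempty and $y$ contains a label change. For some idempotent support $E$, we have $z\in T_E$, and $t,t'$ are concatenations of $K$ words of $T_E$. The words $z',s,s'$ satisfy the same requirements for some $E'$.

We claim that the HMM has a repair if and only if all instances of (5) hold. If it has a repair, then (5) follows from Lemma 3 by cutting $y$ at a label change.

Conversely, take a positive matrix $F$ as in (c). Choose all the factors from $T_E$ equal to $g$, and all those from $T_{E'}$ equal to $h$. Absorbing further copies into $u$ and $w$, we see from (5) that the adjacent $2\times2$ minors of $F$ vanish for $i,j>2K$. So $F$ has rank one in that range. Applying (2) first in $j$ and then in $i$ extends this to $i,j\ge m$.

To test (5), write an instance as one string, with separators between its $O(K)$ factors. Each of the four probabilities is computed by a copy of $\mu$ that skips $z$, $z'$, both or neither. Tensor products and a direct sum give a weighted automaton that computes the difference of the two sides, using $2m^2$ states.

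Take its product with a deterministic automaton that checks the requirements on the factors. This automaton stores $E$, $E'$, the number of the current factor, the support of the part of that factor read so far, the last label, and constantly many flags. The product has size polynomial in the input size and $S$. It computes the zero function exactly when all instances of (5) hold.

Whether a rational weighted automaton computes zero can be decided in polynomial time, and also in logspace-uniform $\mathrm{NC}^2$, hence in polylogarithmic space [13, 8]. The first fact gives the time bound. For the space bound, let the stored supports range over all Boolean matrices. The automaton then has exponential size, and each of its weights can be recomputed in polynomial space when needed. □

For example, suppose that all emissions are positive, as are all transitions into emitting states. Then the support of a nonempty word depends only on its last label, and the test runs in polynomial time.

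### 4.2 Topologies

A topology is usually chosen before the probabilities are trained, so we would like to know whether every outcome of training can be repaired. A *topology* is the labeled graph of an HMM whose only silent states are the start and the finish. We use a graph of state pairs, as in the test of [4] and in the ambiguity criteria of Weber and Seidl [14].

**Definition 2 (Obstruction).** *The* pair graph *has a vertex $(p,q)$ whenever $p\ne q$ and two start-to-finish walks with the same labeling visit $p$ and $q$ at the same step. It has an edge between vertices $(p,q)$ and $(p',q')$ if $p\to p'$ and $q\to q'$ are transitions. An* obstruction *is a walk in the pair graph that goes around a cycle, later changes label, and later goes around a cycle.*

**Theorem 4.** *If a topology has no obstruction, then every HMM with that topology, over any alphabet, has a repair. If it has an obstruction and $|\Sigma|\ge m^2$, then the choices of probabilities that have a repair form a set of measure zero. The two cases can be distinguished in $O(m^4)$ time.*

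*Proof.* The pair graph has $O(m^4)$ edges. It can be built, and an obstruction found, by reachability searches and a computation of strongly connected components.

**No obstruction.** We verify (b). Put $L=m^2$. Each word of length at most $L$ forms a class by itself. Classify a longer row $u=u_1u_2$, with $|u_2|=L$, by $u_2$ and the support of $u_1$. Classify a longer column $w=w_1w_2$, with $|w_1|=L$, by $w_1$ and the support of $w_2$.

Blocks with one row or one column have rank at most one. In any other block, the entries have the form $\xi\mu(u_2w_1)\eta$, where $\xi=\alpha\mu(u_1)$ and $\eta=\mu(w_2)\beta$ have fixed supports. Consider the layered graph of partial paths that spell $u_2w_1$ and lead from the support of $\xi$ to that of $\eta$.

Two vertex-disjoint paths in this graph would give a walk in the pair graph with at least $L$ vertices on each side of the label change. The pair graph has fewer than $L$ vertices, so this walk would contain an obstruction. By Menger's theorem, either there are no paths or one vertex meets them all. Splitting at that vertex writes each entry as a function of $\xi$ times a function of $\eta$.

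**An obstruction.** We find one minor from (c) that is a nonzero polynomial in the probabilities. To do so, we evaluate it at a convenient point.

Reserve a symbol $\langle p,q\rangle$ for each ordered pair of emitting states. For $q\ne p$, let $p$ emit $\langle p,q\rangle$ with probability $2\theta$ and $\langle q,p\rangle$ with probability $\theta$. Let it also emit $\langle p,p\rangle$ with probability $\theta$, and nothing else. The same normalizing value $\theta$ works for all states.

Choose positive transition probabilities with $a_{pp'}a_{qq'}\ne a_{pq'}a_{qp'}$ on every edge of the pair graph. Almost every choice has this property, since each difference is a polynomial that equals $1$ when $a_{pp'}=a_{qq'}=1$.

A walk through pairs spells a word, with the symbol $\langle p,q\rangle$ for each pair $(p,q)$ it enters. After that symbol, only $p$ and $q$ can be occupied. Each edge of the pair graph acts on these two coordinates by an invertible nonnegative matrix with positive diagonal, followed by $\theta\operatorname{diag}(2,1)$. Reversing the symbol to $\langle q,p\rangle$ changes the last factor to $\theta\operatorname{diag}(1,2)$.

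Let $u$ be spelled by two equally labeled walks from the start to a pair on the first cycle. Let $w$ be spelled by two such walks from a pair on the second cycle to the finish. These words give positive two-dimensional vectors $\xi$ and $\eta$. Let $y$ be spelled by a walk that goes around the first cycle once and then follows the obstruction to the chosen pair on the second cycle. It contains a label change, and its matrix $Y$ is invertible.

Go around the first cycle often enough to spell a word that is stable whenever all probabilities on the topology are positive. Reversing its last symbol gives a second such word, because supports then depend only on labels. The two words send $\xi$ to nonparallel vectors. So one of them, $g$, has a matrix $G$ with $\xi G$ not parallel to $\xi$. In the same way, the second cycle gives a word $h$ whose matrix $H$ has $H\eta$ not parallel to $\eta$.

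The minor of $P(ug^iyh^jw)$ on $i,j\in\{m,m+1\}$ equals
$$\det\begin{pmatrix}\xi\\ \xi G\end{pmatrix}\cdot\det(G^mYH^m)\cdot\det\begin{pmatrix}\eta&H\eta\end{pmatrix}\ne0 .$$
The parameter space is a product of simplices, and this polynomial does not vanish identically on it. So for almost every choice, all probabilities are positive and the minor is nonzero. Then (c) fails. □

**Examples.** Join a looping white state to a looping gray state by several fixed-length chains, each changing from white to gray along the way. This models alternative signals at a boundary. Such a model can violate the critical edge condition. However, its pair graph has no obstruction, so it can always be repaired.

Now take two parallel branches, each consisting of a looping white state followed by a looping gray state. This topology has an obstruction. For positive probabilities, Theorem 1 identifies the exceptional cases exactly, over any alphabet. We have
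$$P(uw)=W_1(u)G_1(w)+W_2(u)G_2(w),$$
where $W_i$ and $G_i$ are the contributions of the white and gray states of branch $i$. Suppose that the two white states have the same emission table and the same loop probability, or that the two gray states do. Then the boundary matrix has rank one. Otherwise, some white letter changes $W_1/W_2$ and some gray letter changes $G_1/G_2$. These letters are stable, and they violate (c).

## 5 Conclusions and Future Work

We have characterized the HMMs that are equivalent to one satisfying the critical edge condition. The only obstacle is dependence between long repeats on opposite sides of a label change. A repair may need doubly exponentially many states, but its existence can be decided without constructing it.

Three questions remain. We have no hardness result to match Theorem 3, and repairability may be decidable in polynomial time. The second half of Theorem 4 uses a large alphabet, and we do not know whether it holds for the four symbols of DNA. Finally, the absence of a repair does not by itself prove that decoding is hard. Our results give the exact reach of the critical edge condition, and other algorithms may reach further.
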